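# How Small Can Batches Be in Contrastive Learning? Three Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch gradients of the contrastive loss are biased, and many methods try to remove the bias so that small batches can replace large ones. We determine how far this can go. At temperature $\tau$ and batch size $B$, the worst-case gradient bias of InfoNCE is of order $e^{1/\tau}/B$. The smallest worst-case bias of *any* function of a minibatch is of order $e^{1/\tau}/B^2$, and an explicit decomposable loss attains it. The limit of loss design is therefore a batch size of order $e^{1/(2\tau)}$. Optimization can go below this limit. On clustered embeddings, a method that pools similarity statistics across batches succeeds at batch size $O(e^{1/(3\tau)})$. Below that order, two convex problems with no common approximate minimizer produce identically distributed similarities, so no amount of training helps. Both savings require very long training. With a number of steps polynomial in $e^{1/\tau}$, the optimal batch size for excess loss $\varepsilon$ is $\Theta(\tau e^{1/\tau}/\varepsilon)$ among all methods that use within-batch similarities.

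## 1 Introduction

Contrastive learning compares each anchor with one positive sample and many negatives [1, 2]. Ideally the negatives are the whole data distribution. In practice they come from a minibatch, and because they appear inside a logarithm, the stochastic gradient is biased.

Chen et al. [3] proposed this bias as the reason that large batches are needed. Their method, DeCL, attaches a Gamma variable to every anchor, and the loss becomes decomposable once these variables are given. The rate of each Gamma variable is the anchor's unknown normalizer, which must itself be estimated from minibatches. They leave better estimators as an open direction.

This raises a question that the analysis of one algorithm cannot answer. Is the need for large batches a defect of current methods, or do small batches lack the necessary information? We answer it with matching upper and lower bounds. Write $K=e^{1/\tau}$. At a fixed small accuracy, the required batch sizes are as follows.

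| Task | Batch size | Result |
|---|---|---|
| Small gradient bias with InfoNCE | $\Theta(K)$ | Proposition 2 |
| Optimization from within-batch similarities, $\mathrm{poly}(K)$ steps | $\Theta(K/\log K)$ | Theorem 6 |
| Small gradient bias with any function of one batch | $\Theta(K^{1/2})$ | Theorem 4 |
| Optimization from within-batch similarities, unlimited steps | $\Theta(K^{1/3})$ | Theorem 5 |

All lower bounds hold for convex problems with one parameter and clustered embeddings. The upper bounds hold for all embeddings, except the last, which assumes clustering. Our contributions are:

- We find the minimax gradient bias of contrastive learning. It is attained by replacing the Gamma variable of DeCL with a signed auxiliary variable. The lower bound covers every loss and gradient estimator computed from one batch.
- We show that unbiased gradients are more than optimization needs. On clustered embeddings the exact threshold for optimization is $K^{1/3}$, polynomially below the threshold for removing the bias.
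- We show that polynomially long training gains exactly a factor of order $1/\tau$ over the batch size at which InfoNCE has small bias.

## 2 The Batch Complexity of Contrastive Learning

### 2.1 Setup & Gradient Bias of InfoNCE

A *problem* consists of a distribution of positive pairs $(x,x^+)$, a compact convex parameter set $\Theta$ of diameter at most one, and an encoder $f_\theta$. The encoder is continuously differentiable in $\theta$ and maps into a unit sphere of any finite dimension. Negatives $y$ are drawn from the law $P$ of $x$. Define the logit, the score and the normalizer by

$$h_\theta(x,y)=\frac{\langle f_\theta(x),f_\theta(y)\rangle}{\tau},\qquad s(x,y)=\frac{e^{h_\theta(x,y)}}{K}\in(0,1],\qquad z(x)=\mathbb E_y\, s(x,y).$$

We fix the scale by assuming $\|\nabla_\theta h_\theta\|\le1$. The loss with infinitely many negatives is

$$\mathcal L(\theta)=\mathbb E\big[-h_\theta(x,x^+)+\log \mathbb E_y\,e^{h_\theta(x,y)}\big].$$

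With $v(x)=\mathbb E_y[s(x,y)\nabla h_\theta(x,y)]$, its gradient is

$$\nabla\mathcal L=-\mathbb E\,\nabla h_\theta(x,x^+)+\mathbb E\,\frac{v(x)}{z(x)},\qquad \|v(x)\|\le z(x).\tag{1}$$

A problem is *convex* if $\mathcal L$ is convex. It is *clustered* if, for every $\theta$, the relation $\langle f_\theta(x),f_\theta(y)\rangle\ge 2/3$ is transitive. No other condition is placed on the geometry within or between clusters.

A *batch* consists of $B$ independent pairs. Throughout, $\tau$ is below a small absolute constant. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. All proofs are in the appendices.

A single normalizer can be almost as small as $K^{-2}$. On average, normalizers are much larger.

**Lemma 1.** *Every problem satisfies $\mathbb E[1/z(x)]\le K$.*

**Gradient Bias of InfoNCE.** The standard minibatch loss of an anchor is $-h_\theta(x,x^+)+\log\big(e^{h_\theta(x,x^+)}+\sum_{j=1}^{B-1}e^{h_\theta(x,y_j)}\big)$.

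**Proposition 2.** *The gradient of this loss has bias at most $4K/(B-1)$. For $2\le B\le Ke^{1/(2\sqrt\tau)}$, its worst-case bias is $\asymp\min\{1,K/B\}$.*

### 2.2 Optimal Debiasing and Its Limits

#### 2.2.1 The Overall Algorithm

By (1), we want an auxiliary variable whose mean is close to $1/z(x)$. The Gamma variable of [3] has this mean, but sampling it requires $z(x)$. Its discrete analogue is the waiting time until a negative is accepted, where $y$ is accepted with probability $s(x,y)$. A finite batch truncates this waiting time, and we compensate with a signed correction.

Let $T_m$ be the Chebyshev polynomial of degree $m$. Define a polynomial $F_m$ and coefficients $c_j$ by

$$F_m(t)=\frac{1-T_m(1-2t)}{2m^2t},\qquad F_m\Big(\frac{t}{2m}\Big)=\sum_{j=0}^{m-1}c_jt^j.$$

Then

$$F_m(0)=1,\qquad 0\le F_m(t)\le \frac1{m^2t}\quad(0<t\le1).\tag{2}$$

---

**Algorithm 1** Gradient estimate with a signed auxiliary variable

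Input: integers $n,m\ge1$, a pair $(x,x^+)$, and negatives $y_1,\dots,y_{2n+m}$.

1. For $j\le n+m$, draw independent bits $\xi_j\sim\mathrm{Bernoulli}(s(x,y_j))$.
2. Let $G$ be the smaller of $n$ and the position of the first one.
3. Let $J$ be the number of ones before the $n$-th zero, with $J=\infty$ if there are fewer than $n$ zeros.
4. If $J\le m-2$, set $\hat u=G-c_{J+1}\,n^{J+1}\big/\binom{n+J-1}{J}$. Otherwise set $\hat u=G$.
5. Let $\hat v$ be the average of $s(x,y)\nabla h_\theta(x,y)$ over the remaining $n$ negatives.
6. Return $\hat g=-\nabla h_\theta(x,x^+)+\hat u\,\hat v$.

---

**Proposition 3.** *Algorithm 1 uses a batch of size $2n+m+1$. For every problem and every $\theta$,*

$$\|\mathbb E\hat g-\nabla\mathcal L\|\le\frac{2K}{nm},\qquad \mathbb E\|\hat g\|^2\le 9e^{3m}.$$

*On a convex problem, the average iterate of $N$ steps of projected SGD has expected excess loss at most $3e^{3m/2}/\sqrt N+2K/(nm)$.*

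**On Decomposability.** Call a loss *decomposable* if it is the expectation of a fixed function of $\theta$ and one batch. The conditional mean of $\hat u$ is a polynomial $u(z(x))$, whose antiderivative $U$ has degree less than $n+m$. Since $z(x)^j$ is the conditional mean of a product of $j$ scores, the loss $\mathbb E[-h_\theta(x,x^+)+U(z(x))]$ is decomposable. Algorithm 1 gives unbiased gradients of this loss.

#### 2.2.2 The Limit of Decomposable Losses

Define the minimax gradient bias

$$\mathsf{Bias}(B)=\sup_{f,\,\theta}\ \inf_{\hat g}\ \sup_{\text{data distributions}}\|\mathbb E\hat g-\nabla\mathcal L(\theta)\|.$$

Here $\hat g$ ranges over all integrable, possibly randomized functions of one batch. It may use the raw inputs and the encoder, and its variance is unrestricted.

**Theorem 4.** *For $B^2\le Ke^{1/(2\sqrt\tau)}$,*

$$\mathsf{Bias}(B)\asymp\min\{1,\ e^{1/\tau}/B^2\}.$$

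*The upper bound holds for all $B$ and is attained by a decomposable loss. The lower bound already holds in embedding dimension $O(\tau^{-3})$.*

In this range, the best decomposable loss at batch size $B$ has the bias of InfoNCE at batch size $B^2$. No auxiliary variable computed from the batch does better.

#### 2.2.3 Optimizing Below the Bias Threshold

Theorem 4 concerns the average of single-batch estimates. An algorithm can also combine statistics from many batches nonlinearly.

A *score-based method* receives $N$ independent batches. For every two views $w,w'$ in the same batch, it observes the entire function

$$(\theta,\theta')\longmapsto\langle f_\theta(w),f_{\theta'}(w')\rangle.$$

It has unlimited memory and computation, and it outputs $\hat\theta\in\Theta$. It *succeeds* on a problem if $\mathbb E\mathcal L(\hat\theta)-\min_\Theta\mathcal L\le\varepsilon$.

The observation includes all derivatives of the similarities, as well as similarities to a momentum encoder. When run on fresh batches, SimCLR [2], MoCo-v3 [4], DCL [5], FlatNCE [6] and the momentum variant of DeCL are all score-based, with any optimizer.

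**Theorem 5.** *Let $0<\varepsilon\le10^{-3}$.*

*(a) If $B\le c\,e^{1/(3\tau)}$, no score-based method succeeds on all convex clustered problems, whatever the value of $N$.*

*(b) If $B\ge C\,e^{1/(3\tau)}/\sqrt\varepsilon$, some score-based method succeeds on all convex clustered problems, with $N$ depending only on $\tau$ and $\varepsilon$.*

The exponent drops because a fixed distribution has fewer than $K^{1/3}$ clusters of mass above $K^{-1/3}$. A polynomial of degree $O(K^{1/3})$ can vanish at all of these masses and spend its remaining degree on the light clusters. The polynomial depends on the distribution, so a single-batch estimator cannot use it.

Without clustering, Proposition 3 with $m=n$ shows that $B=O(\sqrt{K/\varepsilon})$ suffices.

#### 2.2.4 Polynomially Many Steps

The preceding upper bounds use very large $N$. Let $B^*(\varepsilon,N)$ be the least batch size at which a score-based method with $N$ batches succeeds on all convex problems.

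**Theorem 6.** *Let $A\ge1$ be an integer and let $\tau\le\tau_0(A)$. For $e^{-1/\sqrt\tau}\le\varepsilon\le10^{-3}$ and $K\le N\le K^A$,*

$$\frac{c}{A^2}\cdot\frac{\tau e^{1/\tau}}{\varepsilon}\ \le\ B^*(\varepsilon,N)\ \le\ C\,\frac{\tau e^{1/\tau}}{\varepsilon}.$$

*The upper bound is attained by SGD with Algorithm 1.*

Raising the number of steps from $K$ to any fixed power of $K$ thus changes the required batch size by at most a constant factor.

## 3 Related Work

This section compares results. Appendix A credits the techniques used in the proofs.

**Finite-Batch Error of InfoNCE.** Wang and Isola [7] identified the limit of infinitely many negatives. Whiteley [8] bounds the error in the loss value by $O(e^{4/\tau}/B)$, and shows that exponential dependence on $1/\tau$ is unavoidable for the DCL loss. McAllester and Stratos [9] limit high-confidence lower bounds on mutual information. Our lower bounds concern gradients and optimization, and they range over all estimators or all score-based methods.

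**Small-Batch Methods.** DeCL [3], DCL [5] and FlatNCE [6] modify the minibatch loss. SogCLR [10], EMC² [11] and the buffer variant of DeCL keep a state for each example and revisit it. Such methods let an anchor meet more than $B$ negatives, so their guarantees are consistent with ours. Theorems 5 and 6 show that when batches are small, something beyond fresh within-batch similarities is necessary.

**Entropy Estimation.** Polynomial approximation and moment matching give the sample complexity $k/\log k$ for entropy on $k$ symbols [12–14]. The closest work to Theorem 4 is that of Lyu and Huang [15] on streaming entropy estimation. They obtain bias $O(k/(Bm))$ from blocks of length $B$ by a signed correction of degree $m$. Proposition 3 is an analogue for contrastive gradients, with Lemma 1 in place of a finite alphabet.

**Collision Statistics.** Gates [16] shows that finitely many collision probabilities need not determine entropy. Theorem 5 requires a constant separation and finds the scale at which one is possible. The lower bounds in Theorems 5 and 6 must survive many batches from one fixed distribution. For this we replace the random priors of [13, 15] by two fixed probability vectors with exactly equal power sums.

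## 4 Conclusion

Small batches lack information that the contrastive objective depends on. Removing the gradient bias requires a batch of order $e^{1/(2\tau)}$. Optimizing from within-batch similarities requires order $e^{1/(3\tau)}$, and doing so in polynomially many steps requires order $\tau e^{1/\tau}$. Each bound is attained, the second on clustered embeddings.

**Limitations.** For general embeddings and unlimited steps, we only place the exponent between $1/3$ and $1/2$. The lower bounds in Theorems 5 and 6 use dimension of order $K$. They do not cover methods that compare samples across batches or use embedding coordinates directly. All results are worst-case statements about the contrastive loss at low temperature, and they do not address downstream accuracy. The constants are not optimized, and we report no experiments.

# A More Related Work

The proofs below are self-contained, but several ideas in them come from earlier work.

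- Lemma 1 is a weighted Caro–Wei inequality, closely related to the maximum diversity theorem [17].
- Moment matching at Chebyshev nodes is standard in functional estimation [13].
- The stick-breaking normalization in Appendix D is taken from Lyu and Huang [15]. They also obtain the dependence on accuracy by diluting a hard distribution.
- The rounding step in Lemma 8 is the classical solution of Markov's moment problem [18].
- Placing polynomial roots at outliers comes from the analysis of conjugate gradients [19], where it also gives cube-root rates [20].
- The convolution expansion in Appendix F is in the spirit of Roos [21].

# B Proofs of Lemma 1 and Proposition 3

*Proof of Lemma 1.* Let $w=1/z$ and $W=\mathbb E w$, which is finite because $z\ge K^{-2}$. By symmetry of $s$,

$$\mathbb E[s(x,y)w(x)w(y)]\le\mathbb E\Big[s(x,y)\frac{w(x)^2+w(y)^2}2\Big]=\mathbb E[w^2z]=W.$$

Let $\mu$ be the probability measure $wP/W$. The left side equals $W^2\,\mathbb E_{\mu\otimes\mu}s$. By Jensen's inequality, $\mathbb E_{\mu\otimes\mu}s\ge K^{-1}\exp(\|\mathbb E_\mu f_\theta\|^2/\tau)\ge K^{-1}$. Hence $W\le K$. $\square$

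*Proof of Proposition 3.* Condition on $x$, and write $z=z(x)$ and $t=nz$. The bits are i.i.d. $\mathrm{Bernoulli}(z)$ and independent of $\hat v$. We have

$$\mathbb EG=\frac{1-(1-z)^n}{z},\qquad \Pr(J=j)=\binom{n+j-1}{j}z^j(1-z)^n\quad(j\le m).$$

So $u(z)=\mathbb E\hat u$ satisfies

$$1-zu(z)=(1-z)^nF_m\Big(\frac t{2m}\Big)=(1-z)^n\,\frac{1-T_m(1-t/m)}{mt}.$$

*Bias.* For $t\le2m$ we have $|T_m(1-t/m)|\le1$. For $t>2m$ we have $|T_m(1-t/m)|\le(2t/m)^m\le e^t$. Since $(1-z)^n\le e^{-t}$, both cases give $|1-zu(z)|\le2/(nmz)$. By (1), the bias is at most $\mathbb E|1-zu(z)|$, and Lemma 1 bounds this by $2K/(nm)$.

*Second moment.* The formula $T_m^{(j)}(1)=\prod_{i<j}\frac{m^2-i^2}{2i+1}$ gives $|T_m^{(j)}(1)|\le m^{2j}/j!$, and hence $|c_j|\le m^j/((j+1)!)^2$. Also $n^j/\binom{n+j-1}j\le j!$. Therefore

$$|\hat u-G|\le ne^m\,\mathbf 1\{J\le m\}.$$

The negative binomial generating function gives

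$$\Pr(J\le m)\le2^m\Big(\frac{1-z}{1-z/2}\Big)^n\le2^me^{-t/2}.$$

Moreover, $\mathbb E\|\hat v\|^2\le z^2+z/n=(t^2+t)/n^2$ and $\mathbb EG^2\le n^2\min\{1,2/t^2\}$. By independence,

$$\mathbb E\|G\hat v\|^2\le4,\qquad \mathbb E\|(\hat u-G)\hat v\|^2\le e^{3m}(t^2+t)e^{-t/2}\le3e^{3m}.$$

Thus $(\mathbb E\|\hat g\|^2)^{1/2}\le3+\sqrt3\,e^{3m/2}\le V$, where $V=3e^{3m/2}$.

*SGD.* With step size $1/(V\sqrt N)$, the usual telescoping bound gives $\frac1N\sum_i\mathbb E\langle\hat g_i,\theta_i-\theta^*\rangle\le V/\sqrt N$. Since $\Theta$ has diameter at most one, replacing $\hat g_i$ by $\nabla\mathcal L(\theta_i)$ costs at most the bias. Convexity completes the proof. $\square$

# C The Hard Problems

## C.1 Matching Moments

The signed measure $\delta_0-2\delta_1+\delta_2$ describes merging two equal clusters. A small perturbation makes this operation invisible to $m$ moments.

**Lemma 7.** *Let $m\ge1$ and $0<\eta\le1/16$. There is a signed measure*

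$$\sigma=\delta_0-2\delta_1+\delta_2+\chi$$

*with at most $m+3$ atoms such that $\int t^j\,d\sigma=0$ for $0\le j\le m$. The measure $\chi$ is supported in $[1,m^2/\eta)$, and $\int t\,d|\chi|\le100\eta$.*

*Proof.* Let $T(t)=T_m(1-2t/m^2)$. Its zeros are $t_j=m^2\sin^2\phi_j$, where $\phi_j=(2j-1)\pi/(4m)$ and $1\le j\le m$. They satisfy

$$t_j\ge(j-\tfrac12)^2,\qquad 1/|T'(t_j)|=m\sin\phi_j\cos\phi_j\le\sqrt{t_j}.$$

Place an atom at each pole of

$$\frac{2\eta^2}{t(t-\eta)(t-2\eta)T(t)},$$

with weight equal to the residue. The denominator has degree $m+3$, so the moments of orders $0,\dots,m$ vanish by the residue theorem.

The weights at $0,\eta,2\eta$ are $1$, $-2/T(\eta)$ and $1/T(2\eta)$. Since $|T'|\le2$ on $[0,m^2]$, we have $1-2t\le T(t)\le1$ there. Since $t_j-2\eta\ge t_j/2$, the weight at $t_j$ is at most $8\eta^2t_j^{-5/2}$ in absolute value.

Divide all locations by $\eta$ to obtain $\sigma$. Then

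$$\int t\,d|\chi|\le\frac{4\eta}{1-2\eta}+\frac{8\eta}{1-4\eta}+8\eta\sum_{j\ge1}(j-\tfrac12)^{-3}\le100\eta.\qquad\square$$

A fixed distribution has an integer number of clusters of each size. Rounding to integers produces the exponent three.

**Lemma 8.** *For every $m\ge1$ there are multisets $a,a'$ of positive reals with the following properties.*

1. *Their power sums of orders $1,\dots,m$ agree, and their common sum is $W\asymp m^3$.*
2. *Each has at most $Cm^3$ entries, and every entry is at most $Cm^2$.*
3. *The entries of $a$ different from $1$ sum to at most $W/200$. So do the entries of $a'$ different from $2$.*

*Proof.* Take $\sigma$ from Lemma 7 with $\eta=10^{-5}$. Put $\ell=m^2/\eta$, $Z=m^3/\eta^2$ and $S(t)=Z\sigma((t,\infty))$ for $t>0$. Let $\xi=S-\lfloor S\rfloor$.

We first replace $\xi$ by an indicator. The set

$$\Big\{\Big(\int_0^\ell t^j\varphi(t)\,dt\Big)_{j=0}^m:\ 0\le\varphi\le1\Big\}\subset\mathbb R^{m+1}$$

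is compact and convex. Start from the point given by $\xi$ and increase the last coordinate as far as possible. This reaches a boundary point, given by some $\varphi^*$. A supporting hyperplane yields a nonzero polynomial $w$ of degree at most $m$ such that $\varphi^*$ maximizes $\int w\varphi$. Hence $\varphi^*=\mathbf 1\{w>0\}$ almost everywhere. This indicator has at most $m$ jumps in $(0,\ell)$, and it has the same moments of orders $0,\dots,m-1$ as $\xi$.

Let $\tilde S=\lfloor S\rfloor+\mathbf 1\{w>0\}$ on $(0,\ell)$, and let $\tilde S=0$ beyond $\ell$. Then $\tilde S(t)=\tilde\sigma((t,\infty))$ almost everywhere, for a signed measure $\tilde\sigma$ on $(0,\ell]$ with integer weights. For $1\le j\le m$,

$$\int t^jd\tilde\sigma=j\int_0^\ell t^{j-1}\tilde S\,dt=j\int_0^\ell t^{j-1}S\,dt=Z\int t^jd\sigma=0.$$

On $(0,\ell]$, the total variation of $\tilde\sigma-Z\sigma$ is at most $(m+2)+(m+1)\le5m$. Therefore $\tilde\sigma=Z(\delta_2-2\delta_1)+\tilde\chi$, where

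$$\int t\,d|\tilde\chi|\le100\eta Z+5m\ell=105\eta Z.$$

Let $a$ and $a'$ be the negative and positive parts of $\tilde\sigma$, read as multisets. Then $|W-2Z|\le105\eta Z$. The exceptional entries of each multiset sum to at most $105\eta Z\le W/200$. The total number of entries is at most $(3+100\eta)Z+5m$. $\square$

## C.2 The Encoder

Fix $\rho\in[e^{-1/\sqrt\tau},1]$ and a real number $k\in[K/(2e^3),K/e^3]$. Put

$$\alpha=\tau\log(1/\rho),\qquad \gamma=\log(K/k)-\alpha^2/\tau.$$

Then $\alpha^2/\tau\le1$ and $2\le\gamma\le4$.

The inputs are a point $\star$ and finitely many points $(\omega,i)$. We call $\omega\in\{+1,-1\}$ the *domain* of the point. Take $x^+=x$ and $\Theta=[-\frac12,\frac12]$. Using orthonormal vectors $\mathbf e_0,\mathbf e_\omega,\mathbf e_{\omega,i}$, set $f_\theta(\star)=-\mathbf e_0$ and

$$f_\theta(\omega,i)=\alpha\,\mathbf e_0+\sqrt{\tau(\gamma+\omega\theta)}\,\mathbf e_\omega+\sqrt{1-\alpha^2-\tau(\gamma+\omega\theta)}\,\mathbf e_{\omega,i}.$$

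The scores are as follows.

| Pair of inputs | Score |
|---|---|
| Identical | $1$ |
| Distinct, both in domain $\omega$ | $e^{\omega\theta}/k$ |
| In opposite domains | $e^{\alpha^2/\tau}/K$ |
| $\star$ and another point | $\rho/K$ |

All logits are affine in $\theta$, with slopes in $\{0,\pm1\}$. Distinct inputs have cosine similarity at most $5\tau$. So every data distribution gives a convex clustered problem. The observation of a score-based method depends only on which samples equal $\star$, the domains of the others, and which samples are identical.

**Lemma 9.** *Let $p$ and $p'$ be probability vectors that put at least $99\%$ of their mass on entries equal to $1/k$ and $2/k$, respectively. Define Problem I by*

$$P(+1,i)=\rho p_i/2,\qquad P(-1,i)=\rho p'_i/2,\qquad P(\star)=1-\rho.$$

*Define Problem II by exchanging $p$ and $p'$. Then $\mathcal L'(0)\ge\rho/20$ in Problem I. If the laws of a method's observations in the two problems are within total variation $1/2$, its expected excess loss is at least $\rho/800$ in one of them.*

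*Proof.* In Problem I,

$$z(+1,i)=\frac{\rho}{2k}\big[kp_i+(1-p_i)e^{\theta}+b\big],\qquad b=\frac kK\big(e^{\alpha^2/\tau}+2(1-\rho)\big)\le\frac14.$$

The formula for $z(-1,i)$ has $p'$ and $-\theta$ in place of $p$ and $\theta$, and $z(\star)$ is constant. Hence $0\le\mathcal L''\le\rho/4$ and

$$\mathcal L'(0)=\frac\rho2\big(\psi(p)-\psi(p')\big),\qquad\psi(p)=\sum_i\frac{p_i(1-p_i)}{kp_i+1-p_i+b}.$$

We have $\psi(p)\ge0.99(1-1/k)/(2+b)$ and $\psi(p')\le1/(3+b)+0.01$. For $k\ge200$ their difference exceeds $1/10$, which proves the first claim.

It follows that $\mathcal L(-1/5)\le\mathcal L(0)-\rho/200$, while $\mathcal L(\theta)\ge\mathcal L(0)$ for $\theta\ge0$. So an output $\hat\theta\ge0$ has excess loss at least $\rho/200$ in Problem I. The loss of Problem II is $\mathcal L(-\theta)$, so the same holds there for $\hat\theta<0$. The probabilities of these two errors sum to at least $1/2$. $\square$

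**The Matched Pair.** Given $m\le cK^{1/3}$, take $a,a',W$ from Lemma 8, and set

$$M=\Big\lfloor\frac K{200e^3W}\Big\rfloor\ge1,\qquad k=200MW.$$

Let $p$ consist of $199M$ copies of $a$ and $M$ copies of $a'$, with all entries divided by $k$. Define $p'$ with the roles of $a$ and $a'$ exchanged. These vectors satisfy the hypothesis of Lemma 9, and their power sums agree up to order $m$. We call them the *matched pair of order $m$*.

## C.3 Proof of Proposition 2

*Upper bound.* Condition on $x$ and let $n=B-1$. Given that a particular negative equals $y$, the softmax denominator, measured in scores, has mean at most $2+nz$. By Jensen's inequality, that negative has expected weight at least $s(x,y)/(2+nz)$.

So the expected softmax distribution dominates $\frac{nz}{2+nz}$ times the probability measure $s(x,y)P(dy)/z$. The means of $\nabla h_\theta$ under these two distributions differ by at most $4/(2+nz)$. Lemma 1 gives the bound $4K/n$. The bias is also at most $2$.

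*Lower bound.* Take $k$ even and $\rho=\min\{1,k/(10B)\}$. Use Problem I with $p$ uniform on $k$ points and $p'$ uniform on $k/2$ points.

At $\theta=0$, the gradient for an anchor in domain $\omega$ is $\omega$ times a number in $[0,1]$. This number is a function of the categories of the negatives in the score table, and the function is the same for both domains. For one negative, the two category laws are at total variation distance $\rho/(2k)$. So the expected gradient is at most $\frac\rho2\cdot\frac{B\rho}{2k}\le\rho/40$. The true gradient is at least $\rho/20$. $\square$

# D Proof of Theorem 4

*Upper bound.* The zero loss has gradient bias at most $2$. For $B\ge4$, apply Proposition 3 with $n=m=\lfloor(B-1)/3\rfloor$.

*Lower bound.* Let $\eta$ be a small absolute constant. Use the encoder of Section C.2 with $k$ an even integer and

$$m=\max\{B,\lceil\sqrt K\rceil\},\qquad\rho=k\eta/m^2.$$

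Then $\rho\le\eta$ and $\rho\asymp\eta\min\{1,K/B^2\}$. The assumption on $B$ gives $\rho\ge e^{-1/\sqrt\tau}$ for small $\tau$.

**Step 1: the gradient.** Consider distributions with $P(+1,i)=q_i$ for $1\le i\le k$ and the remaining mass on $\star$. Writing $|q|=\sum_iq_i$, we have

$$\mathcal L'(0)=\Gamma(q):=\sum_{i=1}^k\frac{q_ir_i}{q_i+r_i+w},\qquad r_i=\frac{|q|-q_i}{k},\quad w=\frac{(1-|q|)\rho}{K}.$$

The partial derivatives of each summand in $q_i,r_i,w$ are at most one in absolute value. So $\Gamma$ is $3$-Lipschitz in $\ell^1$.

If all entries of $q$ equal $\rho/k$, then $\Gamma(q)\ge0.48\rho$ for large $k$. If half the entries equal $2\rho/k$ and the others vanish, then $\Gamma(q)\le\rho/3$.

**Step 2: two priors with the same batch law.** Let $\nu$ and $\nu'$ be the negative and positive parts of the measure in Lemma 7, normalized to be probability measures. The two parts have equal mass, so $\nu$ and $\nu'$ have the same moments up to order $m$.

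Draw $t_1,\dots,t_k$ i.i.d. from one of these laws, and set

$$\pi_i=\rho t_i/k\in[0,1],\qquad q_i=\pi_i\prod_{j<i}(1-\pi_j).$$

The remaining mass is $P(\star)=\prod_j(1-\pi_j)$. The probability of any particular batch is a polynomial of degree at most $B\le m$ in each $t_i$. Its average is therefore the same under the two priors. Consequently, every estimator has the same prior mean under both.

**Step 3: the gradients differ.** Under either prior $\mathbb Et_i=1+O(\eta)$, so

$$\mathbb E\|\pi-q\|_1\le\sum_{j<i}\mathbb E\pi_i\,\mathbb E\pi_j=O(\rho^2)=O(\eta\rho).$$

Under $\nu$, Lemma 7 gives $\mathbb E|t_i-1|=O(\eta)$. Under $\nu'$, it lets us couple each $t_i$ with a uniform element of $\{0,2\}$ at expected distance $O(\eta)$. Among $k$ such elements, the number of twos differs from $k/2$ by at most $\sqrt k/2$ in expectation. By Step 1,

$$\mathbb E_\nu\Gamma-\mathbb E_{\nu'}\Gamma\ge\rho\big(0.48-\tfrac13-O(\eta)-O(k^{-1/2})\big)\ge\rho/10$$

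for small $\eta$ and $\tau$. Together with Step 2, this shows that every estimator has worst-case bias at least $\rho/20$.

**Step 4: dimension.** Step 2 did not use orthogonality. Let $\zeta$ be a small constant, and replace the vectors $\mathbf e_{+1,i}$ by unit vectors with pairwise inner products in $[0,\zeta\tau]$, still orthogonal to $\mathbf e_0$ and $\mathbf e_{+1}$. Random vectors with a small common component achieve this in dimension $O((\zeta\tau)^{-2}\log k)=O(\tau^{-3})$.

The scores between distinct points of the domain are multiplied by factors in $[1,e^\zeta]$, and the slopes of their logits by factors in $[1-\zeta\tau,1]$. Thus $\Gamma$ changes by a factor $1+O(\zeta)$. Its prior means are $O(\rho)$, so a gap of order $\rho$ remains. $\square$

# E Proof of Theorem 5

## E.1 Part (a)

Use Lemma 9 with $\rho=1$ and the matched pair of order $B$. The domains of the samples have the same law in Problems I and II.

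Given the domains, the probability of any pattern of equalities within a domain is a symmetric polynomial of degree at most $B$ in $p$ or $p'$, after padding them with zeros to a common length. By Newton's identities, it is determined by the first $B$ power sums. The observations therefore have identical laws in the two problems, for every $N$. Lemma 9 gives excess loss at least $1/800>\varepsilon$ in one of them. $\square$

## E.2 Part (b)

Put $\kappa=K^{1/3}$ and $D=\lceil4\kappa/\sqrt\varepsilon\rceil$. It suffices to take $B=\lceil4\kappa\rceil+D$.

Fix $\theta$ in a clustered problem, and let $p(x)$ be the mass of the cluster containing $x$. Scores are at least $1/\kappa$ within a cluster and less than $1/\kappa$ between clusters. Hence

$$p(x)/\kappa\le z(x)\le p(x)+1/\kappa.\tag{3}$$

Define

$$g=\mathbb E\,\frac{v(x)}{z(x)},\qquad \mu_{ij}=\mathbb E\big[p(x)^iz(x)^jv(x)\big]\quad(i+j\le B-2),$$

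and write $\|\mu\|=\sum_{i,j}\|\mu_{ij}\|$. The next lemma shows that these moments nearly determine $g$.

**Lemma 10.** *There is a finite constant $C_{\kappa,D}$ such that any two pairs $(\mu,g)$ and $(\mu',g')$ arising from clustered problems with the same parameter dimension satisfy*

$$\|g-g'\|\le8\kappa^2/D^2+C_{\kappa,D}\|\mu-\mu'\|.$$

*Proof.* List as $p_1,\dots,p_r$ all cluster masses above $1/\kappa$ that occur in either problem. Then $r<2\kappa$. Define the polynomial

$$H(p)=\prod_{i=1}^r\Big(1-\frac p{p_i}\Big)\cdot\sum_{\substack{j_1,\dots,j_r\ge0\\ j_1+\dots+j_r\le r}}\ \prod_{i=1}^r\Big(\frac p{p_i}\Big)^{j_i},$$

with $H=1$ if $r=0$. It has degree at most $2r$ and vanishes at every $p_i$.

For $0\le p\le1/\kappa$, the value $H(p)$ is the probability that $r$ independent geometric variables on $\{0,1,\dots\}$, with ratios $p/p_i$, sum to at most $r$. If $\kappa p\le1/2$, each variable has mean at most $2\kappa p$. Markov's inequality in this case, and the trivial bound otherwise, give

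$$0\le H(p)\le1,\qquad 1-H(p)\le2\kappa p\qquad(0\le p\le1/\kappa).\tag{4}$$

Now set

$$R(p,z)=(1-H(p))\,F_D(z)+H(p)\,F_D(\kappa z/2),$$

and evaluate it at $(p(x),z(x))$ in either problem.

- If $p>1/\kappa$, then $H(p)=0$ and $z\ge\kappa^{-2}$. By (2), $|R|\le\kappa^2/D^2$.
- If $p\le1/\kappa$, then $\kappa z/2\le1$. By (2), (3) and (4),
$$|R|\le\frac{2\kappa p}{D^2z}+\frac2{\kappa D^2z}\le\frac{2\kappa^2}{D^2}+\frac2{\kappa D^2z}.$$

Lemma 1 gives $\mathbb E[1/z]\le\kappa^3$. So $\mathbb E|R|\le4\kappa^2/D^2$ in both problems.

Since $R(p,0)=1$, the quotient $(1-R)/z$ is a polynomial $\sum u_{ij}p^iz^j$, of total degree at most $2r+D-2\le B-2$. Its coefficients are bounded in terms of $\kappa$ and $D$ alone, because $r<2\kappa$ and $1/p_i<\kappa$. Finally,

$$\Big\|g-\sum u_{ij}\mu_{ij}\Big\|=\big\|\mathbb E[R\,v/z]\big\|\le4\kappa^2/D^2.$$

The same inequality holds for $(\mu',g')$ with the same coefficients. Subtracting proves the lemma. $\square$

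**The Method.** One batch gives an unbiased estimate of each $\mu_{ij}$, of norm at most one. To form it, multiply $i$ same-cluster indicators, $j$ scores and one term $s\nabla h_\theta$, using the same anchor and distinct negatives. The indicators are observable, since they are thresholded similarities. Averaging $N_1$ batches gives $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|\le B^2/\sqrt{N_1}$.

Fix a countable dense subset of the set of all pairs $(\mu',g')$ arising from clustered problems in the given parameter dimension. Select its first member for which $\|\hat\mu-\mu'\|$ is within $N_1^{-1/2}$ of the infimum. Then $\|\mu-\mu'\|\le2\|\hat\mu-\mu\|+N_1^{-1/2}$.

Estimate the first term of (1) by a sample mean, and add $g'$. The resulting estimate has norm at most $2$. Since $8\kappa^2/D^2\le\varepsilon/2$, Lemma 10 bounds its expected error by $3\varepsilon/4$ once $N_1$ is large enough in terms of $\tau$ and $\varepsilon$.

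Run $\lceil64/\varepsilon^2\rceil$ steps of projected gradient descent with a fresh estimate at each step. The SGD bound in Appendix B gives expected excess loss at most $\varepsilon/4+3\varepsilon/4$. $\square$

# F Proof of Theorem 6

*Upper bound.* In Proposition 3 take $m=\lfloor1/(6\tau)\rfloor$ and $n=\lceil4K/(m\varepsilon)\rceil$. For $N\ge K$, the excess loss is at most $3K^{-1/4}+\varepsilon/2\le\varepsilon$. The batch size is $O(\tau K/\varepsilon)$.

*Lower bound.* Use Lemma 9 with $\rho=1000\varepsilon$ and the matched pair of order $m=\lceil27A/\tau\rceil$. A method can discard samples, so it suffices to consider

$$B=\Big\lfloor\frac{c\,\tau K}{A^2\rho}\Big\rfloor.$$

We show that the observations from $N$ batches in the two problems are within total variation $1/2$. This is enough, because $\rho/800>\varepsilon$.

**Step 1: Poissonization.** Draw $\mathrm{Poisson}(2B)$ samples. Record the number of copies of $\star$ and, for each domain, the multiset of nonzero counts. The three records are independent.

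Except with probability $e^{-B/4}$, there are at least $B$ samples. In that case, ordering them randomly and keeping the first $B$ generates the observation of one batch from the records, by the same rule in both problems. It therefore suffices to compare the multisets of counts in one domain.

Pad $a,a'$ with zeros to a common length $n_0\le Cm^3$. A point corresponding to $a_i$ has a Poisson count of mean $\lambda_i=\rho Ba_i/k$. Define $\lambda_i'$ in the same way. For small $c$, Lemma 8 shows that all these means are at most $\Lambda:=\frac14\log K$.

Represent laws on multisets as power series in commuting variables $X_1,X_2,\dots$, with $X_0=1$. Give these series the $\ell^1$ norm on coefficients. The norm is submultiplicative, and multiplication corresponds to independent union. Put

$$\Pi(\lambda)=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}X_j,\qquad Q=\prod_{i=1}^{n_0}\Pi(\lambda_i),\qquad Q'=\prod_{i=1}^{n_0}\Pi(\lambda'_i).$$

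The two laws are $Q^{199M}Q'^M$ and $Q^MQ'^{199M}$. By telescoping, their difference has norm at most

$$198M\,\big\|(QQ')^M(Q-Q')\big\|.\tag{5}$$

Write $Q=\sum_{r=0}^{n_0}E_r$, where $E_r$ is the elementary symmetric polynomial of degree $r$ in the elements $\Pi(\lambda_i)-1$. Define $E'_r$ in the same way.

**Step 2: small $r$.** The coefficient of $\lambda^j$ in $\Pi(\lambda)-1$ has norm at most $2^j/j!$. So the homogeneous part of $E_r$ of degree $j$ in $(\lambda_i)$ has norm at most $n_0^r(2r\Lambda)^j/j!$.

This part is a symmetric polynomial in $(\lambda_i)$. For $j\le m$ it equals the corresponding part of $E'_r$, because the power sums agree. Hence

$$\|E_r-E_r'\|\le2n_0^r\sum_{j>m}\frac{(2r\Lambda)^j}{j!}\le2n_0^r\,e^{2er\Lambda-m}\le2K^{2r-27A},$$

where we used $n_0\le K^{1/4}$ for small $\tau$. The terms with $r\le12A$ sum to at most $4K^{-3A}$.

**Step 3: large $r$.** Let $\lambda>0$. Write $\Pi(\lambda)=(1-q)+qY$, where $q=1-e^{-\lambda}$ and $\|Y\|=1$. Expand $\Pi(\lambda)^{M+1}-\Pi(\lambda)^M$ in powers of $Y$. With $V\sim\mathrm{Binomial}(M+1,q)$, the ratio of the two binomial mass functions gives

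$$\big\|(\Pi(\lambda)-1)\Pi(\lambda)^M\big\|\le\mathbb E\Big|1-\frac{M+1-V}{(M+1)(1-q)}\Big|\le\sqrt{e^\lambda/M}.$$

The last step is Cauchy–Schwarz. The bound is trivial for $\lambda=0$.

Each term of $E_r$ involves $r$ distinct indices, and $(QQ')^M$ contains a factor $\Pi(\lambda_i)^M$ for each of them. Since $M\ge cK/m^3$, we get

$$\|(QQ')^ME_r\|\le\Big(n_0\sqrt{e^\Lambda/M}\Big)^r\le\big(Cm^{9/2}K^{-3/8}\big)^r\le K^{-r/4}$$

for $\tau\le\tau_0(A)$. The same bound holds for $E_r'$. The terms with $r>12A$ therefore contribute at most $4K^{-3A}$.

**Step 4: conclusion.** Steps 2 and 3 bound (5) by $8K^{1-3A}$. Total variation is half the $\ell^1$ norm, and there are two domains. So the observations of one batch are within total variation $8K^{1-3A}+2e^{-B/4}$. For $N\le K^A$ independent batches, the distance is at most

$$8K^{1-2A}+2K^Ae^{-B/4},$$

which is below $1/2$ for $\tau\le\tau_0(A)$. $\square$
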